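# Settled Policies: A Complexity Dichotomy for Notions of Safety in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many constrained Reinforcement Learning (RL) algorithms rank the actions in each state by a score built from the policy's own critics, such as reward plus the log-likelihood of being safe. We determine for which scores a fixed point of this process can be computed efficiently. A score may be any continuous, monotone function of the distribution of future rewards and costs, and there are exactly two cases. In the first, the score is a monotone transform of one expected discounted return, possibly overridden by a term that sees only the next step. A deterministic fixed point then exists and can be approximated in polynomial time. For every other score, finding a stationary fixed point is PPAD-complete at constant accuracy, even with two actions per state. The hard case includes every safety likelihood that is not exponential, CVaR penalties, unequal discount factors for reward and cost, and all non-geometric discounting. We also show that a constant amount of memory makes every score tractable.

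## 1 INTRODUCTION

Applications of RL often come with requirements that a single reward does not express. The standard model is the Constrained Markov Decision Process (CMDP),

$$\max_\pi R(\pi)\quad\text{s.t.}\quad C(\pi)\le B, \tag{1}$$

where $R$ and $C$ are the expected discounted reward and cost. A finite CMDP is a linear program (Altman, 1999). Actor-critic methods, however, work state by state. They estimate critics $Q^\pi(s,a)$ and $C^\pi(s,a)$, combine them into a score, and move probability towards high-scoring actions.

SafeMPO (Mattick et al., 2026) makes the choice of score explicit. It introduces a likelihood that an action is safe and, up to scaling, uses

$$Q^\pi(s,a)-\lambda\max\{C^\pi(s,a)-B,\,0\}. \tag{2}$$

The truncation treats all costs within the budget alike, as a constraint should. Mattick et al. observe that their framework accepts other monotone likelihoods and other notions of safety, such as Conditional Value at Risk (CVaR). They ask which definition of safety suits RL, and leave the study of other likelihoods open.

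A small example shows why the choice matters. A robot can either stop for good or work for one step, earning reward 1 and cost 1, and then decide again. Take discount $1/2$, critics normalized to $[0,1]$, $B=1/2$ and $\lambda=4$. Stopping always scores $0$. If the policy stops, working scores $1/2$. If the policy works, working scores $-1$. Greedy improvement therefore alternates forever.

The example does not show that the score is unusable, since working with probability $1/2$ is a fixed point. Randomized fixed points always exist. One could hope to reach them with small steps, a smoother likelihood, or a different algorithm.

We show that none of these remedies works in general, by classifying all continuous monotone scores (Theorem 1). Unless PPAD has polynomial-time algorithms, a score is tractable only if its entire dependence on the future passes through one expected discounted return. In particular, **no continuous monotone safety likelihood that treats all costs within a positive budget alike, and penalizes some larger cost, is tractable**. The obstruction disappears if the policy may carry a bounded memory (Theorem 2).

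## 2 RELATED WORK

Ranking actions by a nonlinear function of critics goes back at least to the thresholded rule of Gábor et al. (1998). It is also used in risk-sensitive distributional RL (Dabney et al., 2018). Haviv (1996) showed that constraints conflict with Bellman's principle of optimality, and Lee et al. (2022) exhibited oscillations like the one above. In economics, our fixed points are stationary consistent plans (Strotz, 1955; Phelps & Pollak, 1968). These works concern particular scores or time preferences, and they do not classify complexity.

A second line of work derives discounted return from axioms on preferences (Koopmans, 1960; Epstein, 1983; Pitis, 2019). Bowling et al. (2023) obtain Markov rewards with transition-dependent discounting from the von Neumann–Morgenstern axioms and a temporal axiom. Marthe et al. (2023) characterize the return statistics that finite-horizon dynamic programming can optimize. Kozachinskiy (2021) studies which continuous payoffs have optimal deterministic stationary policies. We assume neither independence nor temporal consistency, and we do not restrict the algorithm. Camara (2022) previously derived behavioral structure from tractability, for static choice.

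Computing stationary equilibria of general-sum stochastic games is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Those reductions are the closest to ours, but they can choose the players' utilities. We have one agent and an arbitrary fixed score, and must find the conflicting interests inside that score. Hardness of exact evaluation, as for quantiles (Alipour-Vaezi et al., 2026), is a separate matter: every score here is easy to evaluate to fixed accuracy.

We use the Pure-Circuit problem of Deligkas et al. (2022) and a nonsmooth version of the local utility functions of Machina (1982). The memory in Theorem 2 is a promised continuation, an idea due to Abreu et al. (1990).

## 3 SETTLED POLICIES

### 3.1 SCORES

At each step the environment emits a letter from a finite alphabet $\Sigma$, for instance a reward-cost pair. The alphabet is partially ordered, with a least letter $\bot$ and a greatest letter $\top\ne\bot$. Streams $\omega=x_0x_1\dots\in\Sigma^{\mathbb N}$ are ordered coordinatewise.

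Let $\mathcal P$ be the set of probability laws on streams. Laws converge when the probabilities of all finite prefixes converge, which makes $\mathcal P$ compact and metrizable. For $\mu\in\mathcal P$, let $\bar\mu$ be the law of the first letter, and let $x\cdot\mu$ be the law obtained by prepending the letter $x$. We write $\mu\preceq\nu$ if $\mathbb E_\mu\chi\le\mathbb E_\nu\chi$ for every continuous nondecreasing function $\chi$ of the stream.

**Definition 1** (Score). *A score is a continuous function $F:\mathcal P\to\mathbb R$ such that $\mu\preceq\nu$ implies $F(\mu)\le F(\nu)$.*

Informally, the distant future matters little, and better signals never hurt.

**Example 3.1** (Critic scores). Let $\Sigma=\{0,1\}^m$, let $\gamma_1,\dots,\gamma_m\in(0,1)$, and put

$$Q_j(\mu)=(1-\gamma_j)\,\mathbb E_\mu\sum_{t\ge0}\gamma_j^t x_{t,j}.$$

Every continuous nondecreasing $f:[0,1]^m\to\mathbb R$ gives a score $f(Q_1,\dots,Q_m)$.

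**Example 3.2** (Safety likelihoods). Take $m=2$, letters $(\text{reward},\,1-\text{cost})$, and discounts $\gamma_r,\gamma_c$. Put $Q=Q_1$ and $C=1-Q_2$. Every continuous nonincreasing log-likelihood $g:[0,1]\to\mathbb R$ gives a score $Q+g(C)$. Eq. 2 is of this form.

A finite MDP is given by rational probabilities $P(x,s'\mid s,a)$ of emitting $x$ and moving to $s'$. A stationary policy $\pi$ determines laws of the emitted stream,

$$Z^\pi(s,a)=\sum_{x,s'}P(x,s'\mid s,a)\;x\cdot Z^\pi(s'),\qquad Z^\pi(s)=\sum_a\pi(a\mid s)Z^\pi(s,a).$$

**Definition 2** (Settled policy). *A stationary policy $\pi$ is $\varepsilon$-settled for $F$ if, in every state $s$,*

$$\sum_a\pi(a\mid s)F(Z^\pi(s,a))\ \ge\ \max_aF(Z^\pi(s,a))-\varepsilon. \tag{3}$$

This asks only that an improvement step have little left to gain. It demands neither optimality nor feasibility.

**Proposition 1.** *Let $\pi_k$ be fully supported policies that, for all large $k$, satisfy*

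$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(F(Z^{\pi_k}(s,a))/\tau_k\big),$$

*where $\tau_k>0$ and $\sum_k1/\tau_k=\infty$. If $\pi_k$ converges, its limit is $0$-settled.*

This covers tabular SafeMPO with exact critics, exact cloning and bounded positive temperatures. Unless it is at its cap, the multiplier in SafeMPO is a constant divided by the current safety improvement. Along a convergent run that improvement tends to zero, so the multiplier eventually stays at the cap.

### 3.2 THE DICHOTOMY

**Definition 3** (Bellman score). *A Markov return is a bounded function $U$ on streams with*

$$U(x\omega)=r(x)+\gamma(x)U(\omega),\qquad r(x)\in\mathbb R,\quad \gamma(x)\in[0,1). \tag{4}$$

*A score $F$ is a Bellman score if*

$$F(\mu)=\max\{h(\mathbb E_\mu U),\ \phi(\bar\mu)\} \tag{5}$$

*for a Markov return $U$, a continuous nondecreasing $h:\mathbb R\to\mathbb R$, and a continuous $\phi$.*

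Below, $F$ and $\varepsilon$ are fixed and the MDP is the input. Algorithms and reductions may contain rational constants that depend on $F$ and $\varepsilon$. We call a problem PPAD-complete if it is polynomial-time equivalent to the complete problems of PPAD (Papadimitriou, 1994), such as finding a Nash equilibrium of a two-player game.

**Theorem 1** (Dichotomy). *Let $F$ be any score.*

1. *If $F$ is a Bellman score, every MDP has a deterministic $0$-settled policy. For every $\varepsilon>0$, a deterministic $\varepsilon$-settled policy can be computed in polynomial time.*
2. *Otherwise, there is $\varepsilon_0>0$ such that finding an $\varepsilon$-settled policy is PPAD-complete for every $\varepsilon\in(0,\varepsilon_0]$, even with at most two actions per state. Moreover, some MDP has no deterministic $\varepsilon_0$-settled policy.*

The proof is in Appendix A, and all other proofs are in Appendix B.

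The idea is as follows. Monotonicity forces most indifference surfaces of $F$ to have tangent hyperplanes almost everywhere, so $F$ behaves locally like an expected utility. Suppose a state is indifferent between two futures that its predecessor tells apart. A tiny nudge then flips the state's choice and has a much larger effect on the predecessor. This amplification overcomes discounting, and a loop of amplifiers with negative sign yields logic gates. If there is no such loop, all local utilities that look beyond the first step must coincide and satisfy Eq. 4.

The second term in Eq. 5 cannot be dropped. For $\Sigma=\{0,1\}$, the score $\max\{Q_1(\mu),\bar\mu(1)\}$ is tractable, although its nonconvex superlevel sets show that it is not a monotone transform of any expectation. The term disappears when the future always matters. Let $\mu^-$ be $\mu$ with every letter after the first replaced by $\bot$.

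**Corollary 1** (A computational reward hypothesis). *Suppose $F(\mu)>F(\mu^-)$ on a dense set of laws. Then either $F=h(\mathbb E\,U)$ for a Markov return $U$ and a nondecreasing $h$, or case 2 of Theorem 1 holds.*

**Remark 1.** *Hardness extends to two other common targets. With two actions, a softmax fixed point $\pi\propto\exp(F(Z^\pi)/\tau)$ is $\tau\log2$-settled, so these fixed points are hard for all small constant $\tau$. Next, add a start state that moves uniformly to all $n$ states. Every state then has discounted occupancy $\Omega(1/n)$. It is therefore also hard to bring the on-policy average of the gap in Eq. 3 below $c/n$, for some constant $c>0$.*

### 3.3 POLICIES WITH MEMORY

A policy with $M$ memory values chooses its action from the state and the memory, and updates the memory after each transition. It is $\varepsilon$-settled if Eq. 3 holds at every state-memory pair that can occur, including pairs reached after a deviation from the policy.

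**Theorem 2.** *For every score $F$ and $\varepsilon>0$, there are a constant $M=M(F,\varepsilon)$ and a polynomial-time algorithm that, given any MDP, returns a deterministic $\varepsilon$-settled policy with at most $M$ memory values.*

The memory stores a rounded promise about the law of the future. Its size does not depend on the number of states or actions.

## 4 APPLICATIONS

We call a score *easy* or *hard* according to whether case 1 or case 2 of Theorem 1 holds. For scores built from expected-value critics, the boundary has a simple form.

**Corollary 2** (Critic scores). *The score $f(Q_1,\dots,Q_m)$ is easy if and only if $f(q)=h(\sum_j\beta_jq_j)$, where $h$ is nondecreasing, $\beta\ge0$, and all critics with $\beta_j>0$ share one discount factor.*

For example, the minimum, the maximum and the product of two critics are all hard.

**Corollary 3** (Safety likelihoods). *The score $Q+g(C)$ is easy if and only if $g$ is constant, or $g$ is affine and $\gamma_r=\gamma_c$.*

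Thus Eq. 2 is hard for every $\lambda>0$ and $B\in(0,1)$, and smoothing its kink does not help. Among nonconstant likelihoods, only the untruncated exponential can be easy. It gives the ordinary Lagrangian, which itself becomes hard when $\gamma_r\ne\gamma_c$.

**Corollary 4** (Risk and discounting).

1. *Let $\mathrm{CVaR}_\alpha$ be the mean of the worst $\alpha$-fraction of the normalized discounted cost. The score $Q-\lambda\,\mathrm{CVaR}_\alpha$ is hard for all $\lambda>0$ and $\alpha\in(0,1)$.*
2. *Let $\Sigma=\{0,1\}$, $D_t\ge0$ and $\sum_tD_t=1$. The score $\mathbb E\sum_tD_tx_t$ is easy if and only if $D_t=(1-\gamma)\gamma^t$ for some $\gamma\in[0,1)$.*

The second statement covers quasi-hyperbolic discounting and every rolling horizon of at least two steps.

## 5 DISCUSSION

Theorem 1 concerns the fixed points themselves. It therefore applies to every choice of step size, trust region or target network. Unless PPAD has randomized polynomial-time algorithms, no method can be guaranteed to reach an $\varepsilon_0$-settled policy for a hard score in polynomial time.

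This does not make the CMDP in Eq. 1 hard. There the constraint is applied once, at the start of the episode. Hardness arises when a nonlinear notion of safety is applied afresh in every state. For the same reason, our result does not address convergence to the feasible set alone, which is the guarantee studied by Mattick et al. (2026). A designer who wants a general guarantee of settling can keep the per-state score linear and enforce the constraint through a global multiplier, or can give the policy memory.

The result has limits. It is a worst-case statement, and the constant $\varepsilon_0$ depends on $F$ and may be small. Discontinuous rules, such as hard action masks, and nonmonotone ones, such as mean-variance, lie outside Definition 1.

## 6 CONCLUSIONS AND FUTURE WORK

We classified all continuous monotone scores by the complexity of finding a stationary policy that is greedy for its own critics. Bellman scores are easy, and all others are PPAD-complete. Without any complexity assumption, the same boundary determines whether deterministic fixed points always exist. It remains open to extend the classification to nonmonotone scores, to relate $\varepsilon_0$ to the distance from the Bellman scores, and to find the least memory that suffices in Theorem 2.

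## A PROOF OF THE DICHOTOMY

Section A.1 proves case 1 and membership in PPAD. Sections A.2 and A.3 define negative loops and show that they imply hardness. Section A.4 shows that a score without negative loops is a Bellman score. Together these prove Theorem 1.

### A.1 UPPER BOUNDS

*Proof for case 1.* Let $F$ be as in Eq. 5. The first-letter law of an action does not depend on the policy. In each state, choose an action $a_0(s)$ that maximizes $\phi$, and call the maximum $\phi^*(s)$. Starting from $T=\emptyset$, repeat the following until $T$ stops growing.

1. Restrict each state outside $T$ to the action $a_0(s)$. Find a deterministic policy $\pi$ that maximizes the expected return $U$ from every state of the restricted MDP. It exists because the Bellman operator is a monotone contraction.
2. Put $q(s,a)=\mathbb E_{Z^\pi(s,a)}U$ for all actions. Add to $T$ every state with $h(\max_aq(s,a))>\phi^*(s)$.

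Enlarging $T$ cannot decrease $q$. At termination, every $s\in T$ therefore still satisfies the inequality in step 2. Its action maximizes $q$, and hence the score. At $s\notin T$, no action scores above $\phi^*(s)$, and $a_0(s)$ attains this value. So $\pi$ is $0$-settled.

For the algorithmic claim, approximate $r$ and $\gamma$ by rationals, $h$ by a nondecreasing rational piecewise linear function, and $\phi$ by a rational polynomial, so that $F$ changes by at most $\varepsilon/2$. On $n$ states, the procedure solves at most $n+1$ discounted MDPs, each by linear programming. Its output is $\varepsilon$-settled for $F$. $\square$

*Proof for membership in PPAD.* By the Stone–Weierstrass theorem, any score is within $\varepsilon/4$ of a rational polynomial $\tilde F$ in the probabilities of prefixes of some fixed length. The vectors $f_s(\pi)=(\tilde F(Z^\pi(s,a)))_a$ are computable in polynomial time and are Lipschitz in $\pi$ with a polynomial constant.

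Map $\pi$ to $\pi'$, where $\pi'_s$ is the Euclidean projection of $\pi_s+f_s(\pi)$ onto the simplex. For a polynomial-time computable Lipschitz self-map of a polytope, finding a point that moves by at most a given tolerance is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010). The projection inequality gives, for every distribution $p$ over actions,

$$\langle f_s,\,p-\pi_s\rangle\le(\sqrt2+\|f_s\|_2)\,\|\pi'_s-\pi_s\|_2 .$$

An inverse-polynomial tolerance makes the right side at most $\varepsilon/2$, and then $\pi$ is $\varepsilon$-settled. With $F$ in place of $\tilde F$, Brouwer's theorem also gives a $0$-settled policy. $\square$

### A.2 PIVOTS

Let $\delta_\top,\delta_\bot$ be the point masses at the constant streams $\top^\infty,\bot^\infty$, and put $e=\delta_\top-\delta_\bot$. For a signed measure $w$ of total mass zero, let $\|w\|$ be the mass of its positive part. This is a norm, it is preserved by prepending a letter, and any two laws are at distance at most 1.

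For continuous nondecreasing $\chi$, we have $\int\chi\,d(te+w)\ge(t-\|w\|)(\chi(\top^\infty)-\chi(\bot^\infty))$. Hence, for $\mu,\mu'\in\mathcal P$,

$$\mu'-\mu=te+w,\quad\|w\|\le t\quad\Longrightarrow\quad F(\mu')\ge F(\mu). \tag{6}$$

Let $Y_k$ consist of the streams $z\top^\infty$ and $z\bot^\infty$, where $z$ is a word of length at most $k$. Note that $Y_k=\{x\omega:x\in\Sigma,\ \omega\in Y_{k-1}\}$. Put $Y=\bigcup_kY_k$, and let $E_k$ be the space of mass-zero signed measures on $Y_k$.

Define a reference law by

$$\rho=\tfrac14\delta_\top+\tfrac14\delta_\bot+\tfrac1{2|\Sigma|}\sum_xx\cdot\rho .$$

It emits uniform letters for a geometric time and then becomes constant. It is carried by $Y$ and gives positive mass to every point of $Y$. For $k\ge3$, define the *slice*

$$\mathcal S_k=\big\{(1-\tfrac1k)\nu+\tfrac1k\rho\ :\ \nu\text{ is a law with support exactly }Y_k\big\}.$$

This is an open convex subset of a translate of $E_k$.

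Every law in a slice is bounded above and below by positive multiples of $\rho$, and $x\cdot\rho\le2|\Sigma|\rho$. So if $\mu$ and $\nu$ lie in any two slices and $x$ is a letter, then

$$\mu\ge\theta\;x\cdot\nu\quad\text{as measures, for all small }\theta>0. \tag{7}$$

For a function $u$ and a signed measure $d$, write $u(d)$ for the integral of $u$ against $d$.

**Definition 4** (Pivot). *A pivot is a law $\mu\in\mathcal S_k$ together with a function $u:Y_k\to\mathbb R$, its normal, such that $u(\bot^\infty)=0$, $u(\top^\infty)=1$, and the following holds. For each $\eta>0$ and all sufficiently small nonzero $d\in E_k$ with $|u(d)|\ge\eta\|d\|$, the difference $F(\mu+d)-F(\mu)$ has the same strict sign as $u(d)$.*

Normals are nondecreasing, because moving mass to a greater stream cannot lower $F$.

**Lemma 1.** *Let $\mu_0,\mu_1\in\mathcal S_k$ and $F(\mu_0)\le c_0<F(\mu_1)$. There is a level $c\in(c_0,F(\mu_1))$ with the following property. For some arbitrarily small $\zeta\in E_k$, the open segment from $\mu_0+\zeta$ to $\mu_1+\zeta$ contains a pivot $(\mu,u)$ with $F(\mu)=c$ and $u(\mu_1-\mu_0)>0$.*

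*Proof.* Only countably many level sets of $F$ have nonempty interior in $\mathcal S_k$. Choose $c\in(c_0,F(\mu_1))$ such that $L=\{F=c\}\cap\mathcal S_k$ has empty interior.

Suppose $\mu\in L$ and $\mu'=\mu+te+w\in\mathcal S_k$ with $\|w\|<t$. Then $F(\mu')>c$. Otherwise, Eq. 6 would force $F=c$ on a neighborhood of the midpoint of $\mu$ and $\mu'$. In the same way, $F(\mu-te+w)<c$ whenever that point lies in the slice.

Write $E_k=E'\oplus\mathbb Re$. By the previous paragraph,

$$L=\{\mu_0+w+\psi(w)e:\ w\in D\}$$

for a 1-Lipschitz function $\psi$ on a set $D\subseteq E'$. Moreover, $F>c$ above this graph and $F<c$ below it. By continuity and the intermediate value theorem, $D$ is open.

Suppose $\psi$ is differentiable at $w_0$, and let $\mu$ be the corresponding point of $L$. Put $u(te+w)=t-\psi'(w_0)w$ for $w\in E'$. The height of $\mu+d$ above the graph is $u(d)+o(\|d\|)$. Thus $\mu$ is a pivot, with normal $\omega\mapsto u(\delta_\omega-\delta_\bot)$.

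Now compose the parametrization of $L$ with the linear projection along $\mu_1-\mu_0$. This is a Lipschitz map between spaces of equal dimension. Consider the points where $\psi$ is not differentiable or where the composition has singular derivative. By Rademacher's theorem and the area formula, their image is a null set.

Choose an arbitrarily small $\zeta$ such that the projection of $\mu_0+\zeta$ avoids this null set and $F(\mu_0+\zeta)<c<F(\mu_1+\zeta)$. Let $\mu$ be the first point of the translated segment that lies in $L$. It is a pivot, and nonsingularity means $u(\mu_1-\mu_0)\ne0$. The sign is positive because $F<c$ just before $\mu$. $\square$

### A.3 NEGATIVE LOOPS ARE HARD

A *switch* $\sigma=(\mu,u,\nu,x)$ consists of a pivot $(\mu,u)$ in some $\mathcal S_k$, a law $\nu\in\mathcal S_k$ with $F(\nu)=F(\mu)$, and a letter $x$. If $\sigma'=(\mu',u',\nu',x')$ is a switch with $\mu'-\nu'\in E_{k-1}$, define

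$$\operatorname{gain}(\sigma'\to\sigma)=u\big(x\cdot(\mu'-\nu')\big).$$

A *negative loop* is one of the following:

- (i) one switch with $\operatorname{gain}(\sigma\to\sigma)<0$;
- (ii) two switches with $\operatorname{gain}(\sigma'\to\sigma)<0<\operatorname{gain}(\sigma\to\sigma')$.

We reduce from **Pure-Circuit**, which is PPAD-complete (Deligkas et al., 2022). An instance has a set of nodes, each of which is the output of exactly one gate. Cycles are allowed. The task is to assign values in $\{0,1,*\}$ to the nodes so that all gates are satisfied.

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Lemma 2.** *If $F$ has a negative loop, there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-settled policy is PPAD-hard with at most two actions per state, and some MDP has no deterministic $\varepsilon_0$-settled policy.*

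*Proof.* **Step 1: networks.** A *network* is a directed graph of in-degree at most two, with self-loops allowed. Each vertex $v$ carries a bias $b_v\in\{-\frac12,\frac13,\frac12,\frac23\}$ and one switch $(\mu_v,u_v,\nu_v,x_v)$ of the loop. Edges go from $\sigma$ to $\sigma$ in case (i), and between $\sigma$ and $\sigma'$ in case (ii). Each edge $v'\to v$ therefore has a nonzero gain $\Gamma_{v'v}$. For $p\in[0,1]^V$, put

$$\xi_v=b_v+\sum_{v'\to v}\operatorname{sign}(\Gamma_{v'v})\,p_{v'}.$$

We call $p$ a *solution* if, at every vertex,

$$\xi_v\ge0.1\ \Rightarrow\ p_v\ge0.9,\qquad \xi_v\le-0.1\ \Rightarrow\ p_v\le0.1. \tag{8}$$

**Step 2: networks express Pure-Circuit.** We first build a *unit* with threshold $b\in\{\frac13,\frac12,\frac23\}$ and at most two inputs. In case (i), it is a single vertex with bias $b$. In case (ii), it is a $\sigma$-vertex with bias $b$ followed by a $\sigma'$-vertex with bias $-\frac12$, and the second vertex is the output. Units take their inputs from outputs of units.

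In any solution, a unit outputs at least $0.9$ if its inputs sum to at most $b-0.1$. It outputs at most $0.1$ if they sum to at least $b+0.1$.

Read values at most $0.1$ as 0, values at least $0.9$ as 1, and all others as $*$. A unit with threshold $\frac12$ implements NOR. For PURIFY, feed the input to two units with thresholds $\frac13$ and $\frac23$, and follow each by a unit with threshold $\frac12$. Both branches copy an input that reads 0 or 1. Any input of at least $\frac12$ makes the first branch output 1, and any input of at most $\frac12$ makes the second branch output 0.

Finding a solution of a network is therefore PPAD-hard. Also, a unit with threshold $\frac12$ whose only input is its own output has no solution with values in $\{0,1\}$.

**Step 3: an idealized MDP.** Put $\alpha_{v'v}=1/|\Gamma_{v'v}|$. Let $K\ge1$ bound $|b_v|+\sum_{v'\to v}\alpha_{v'v}$. There are finitely many local types of vertex, so $K$ and all constants below are independent of the network.

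For small $\theta>0$, give each vertex a state with two actions.

- *Off* emits a whole stream drawn from $\nu_v$.
- *On* emits $x_v$ and moves to $v'$ with probability $\theta\alpha_{v'v}$, for each $v'\to v$. Otherwise it emits a whole stream according to the measure

$$\mu_v+\theta b_ve-\theta\sum_{v'\to v}\alpha_{v'v}\;x_v\cdot\nu_{v'} .$$

This measure has total mass $1-\theta\sum_{v'}\alpha_{v'v}$. It is nonnegative for small $\theta$, by Eq. 7 and because $\mu_v$ has atoms at $\top^\infty$ and $\bot^\infty$.

Fix a stationary policy, and let $p_v$ be its probability of *on*. Then

$$Z(v,\text{on})=\mu_v+\theta\Big(b_ve+\sum_{v'\to v}\alpha_{v'v}\;x_v\cdot(Z(v')-\nu_{v'})\Big). \tag{9}$$

In particular, $\|Z(v,\text{on})-\mu_v\|\le\theta K$ at every vertex. Substituting $Z(v')-\nu_{v'}=p_{v'}(Z(v',\text{on})-\nu_{v'})$ into Eq. 9 gives

$$Z(v,\text{on})=\mu_v+\theta d_v+w_v,\qquad d_v=b_ve+\sum_{v'\to v}\alpha_{v'v}\,p_{v'}\;x_v\cdot(\mu_{v'}-\nu_{v'}),$$

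with $\|w_v\|\le\theta^2K^2$. The vector $d_v$ lies in the space $E_k$ of the pivot at $v$. It satisfies $\|d_v\|\le K$ and $u_v(d_v)=\xi_v$.

Take $\theta\le1/(20K^2)$, small enough that the outer arguments below lie in the slice. Eq. 6 yields

$$F\big(\mu_v+\theta(d_v-\tfrac e{20})\big)\ \le\ F(Z(v,\text{on}))\ \le\ F\big(\mu_v+\theta(d_v+\tfrac e{20})\big). \tag{10}$$

Consider the compact set of $d\in E_k$ with $\|d\|\le K+1$ and $|u_v(d)|\ge1/20$. By Definition 4, we can fix $\theta$ so small that $F(\mu_v+\theta d)-F(\mu_v)$ has the sign of $u_v(d)$ on this whole set. By compactness, its absolute value there is at least some $\Delta>0$.

The action *off* scores $F(\nu_v)=F(\mu_v)$. By Eq. 10, *on* wins by at least $\Delta$ if $\xi_v\ge0.1$, and it loses by at least $\Delta$ if $\xi_v\le-0.1$.

**Step 4: a finite rational MDP.** Each action above draws from countably many outcomes: streams in $Y$, and moves to at most two vertices. Replace its distribution by a finitely supported rational one within total variation $\iota$. Each of the finitely many streams used can be generated by a path of single-action states that ends in a self-loop.

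In the idealized MDP, an action moves to another decision with probability at most $\theta K\le1/2$. Coupling the two processes shows that each law $Z(v,a)$ changes by at most $2\iota$ in total variation, under every policy. By uniform continuity, we can fix $\iota$ so that all scores change by at most $\Delta/4$.

The winning margins are now at least $\Delta/2$. Put $\varepsilon_0=\Delta/20$. An $\varepsilon_0$-settled policy gives the losing action probability at most $0.1$, so it satisfies Eq. 8. The MDP has linearly many states and can be built in polynomial time. Both claims now follow from Step 2. $\square$

### A.4 SCORES WITHOUT NEGATIVE LOOPS

**Lemma 3.** *Suppose $F$ has no negative loop. Then the normal of every pivot in $\mathcal S_k$ satisfies*

$$u(x\omega)=r(x)+\gamma(x)u(\omega)\qquad(x\in\Sigma,\ \omega\in Y_{k-1}), \tag{11}$$

*with $0\le r(x)\le r(x)+\gamma(x)\le1$. Call the pivot myopic if $\gamma\equiv0$. All pivots that are not myopic, in all slices, have the same $r$ and $\gamma$.*

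*Proof.* Let $(\mu,u)$ and $(\mu',u')$ be pivots in $\mathcal S_k$ and $\mathcal S_{k'}$, possibly equal, and put $j=\min\{k,k'\}-1$. We claim that there are no $w,w'\in E_j$ and letters $x,x'$ with

$$u(w)=u'(w')=0,\qquad u'(x'\cdot w)\ne0,\qquad u(x\cdot w')\ne0. \tag{12}$$

Suppose there are. After changing the signs of $w$ and $w'$, we have $u(x\cdot w')<0<u'(x'\cdot w)$. Fix $\eta>0$. For small $t>0$, Definition 4 gives

$$F(\mu-t(w+\eta e))<F(\mu)<F(\mu-t(w-\eta e)).$$

So some $\nu=\mu-t(w+\tilde\eta e)\in\mathcal S_k$ with $|\tilde\eta|<\eta$ satisfies $F(\nu)=F(\mu)$. Construct $\nu'$ from $w'$ in the same way. For small $\eta$, the gains between $(\mu,u,\nu,x)$ and $(\mu',u',\nu',x')$ have the signs of $u(x\cdot w')$ and $u'(x'\cdot w)$. This is a negative loop, which proves the claim.

First take the two pivots equal. The claim says that the functional $w\mapsto u(x\cdot w)$ on $E_{k-1}$ vanishes on the kernel of $u$, so it is a multiple of $u$. This is Eq. 11, with $r(x)=u(x\bot^\infty)$ and $r(x)+\gamma(x)=u(x\top^\infty)$. The bounds hold because $u$ is nondecreasing.

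Now take two pivots that are not myopic, and suppose their normals differ on $Y_j$. Since $u(e)=u'(e)=1$, they are linearly independent on $E_j$. Choose $w\in\ker u\setminus\ker u'$ and $w'\in\ker u'\setminus\ker u$ in $E_j$, and choose letters with $\gamma(x)>0$ and $\gamma'(x')>0$. By Eq. 11, these satisfy Eq. 12, a contradiction. So the normals agree on $Y_j\supseteq Y_1$, and this determines $r$ and $\gamma$. $\square$

**Lemma 4.** *A score without negative loops is a Bellman score.*

*Proof.* The law $\mu^-$ depends only on $\bar\mu$, so $\phi(\bar\mu)=F(\mu^-)$ defines a continuous function. Since $\mu^-\preceq\mu$, we have $F(\mu)\ge\phi(\bar\mu)$. If equality always holds, then $F$ is a Bellman score with $h\equiv\min F$. Assume it does not.

Call a law *finite* if it is supported on some $Y_k$. Finite laws are dense. For a finite law $\mu$ and large $k$, put

$$\mu^{[k]}=(1-\tfrac2k)\mu+\tfrac1k\operatorname{Unif}(Y_k)+\tfrac1k\rho\ \in\mathcal S_k .$$

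These laws converge to $\mu$, and $\mu^{[k]}-\nu^{[k]}=(1-\frac2k)(\mu-\nu)$.

**Step 1: the return.** Some finite $\mu$ has $F(\mu)>F(\mu^-)$. Apply Lemma 1 to $(\mu^-)^{[k]}$ and $\mu^{[k]}$ for large $k$. It gives a pivot with $u(\mu-\mu^-)>0$. A myopic normal depends only on the first letter, so this pivot is not myopic.

Let $r,\gamma$ be its coefficients from Lemma 3. Define $U$ on $Y$ by $U(\bot^\infty)=0$, $U(\top^\infty)=1$ and $U(x\omega)=r(x)+\gamma(x)U(\omega)$. This is consistent because $r(\bot)=0$ and $r(\top)+\gamma(\top)=1$. By induction, $0\le U\le1$. By Lemma 3, every normal that is not myopic is a restriction of $U$.

**Step 2: a comparison principle.** We claim that, for finite laws,

$$F(\mu)>\phi(\bar\mu)\ \text{ and }\ U(\nu)\ge U(\mu)\quad\Longrightarrow\quad F(\nu)\ge F(\mu). \tag{13}$$

Suppose this fails. Put $\mu_0=(\mu^-)^{[k]}$, $\mu_1=\mu^{[k]}$ and $\mu_2=\nu^{[k]}$. For large $k$, their differences lie in $E_{k-1}$, and

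$$c_0:=\max\{F(\mu_0),F(\mu_2)\}<F(\mu_1).$$

Lemma 1 gives a level $c$, a shift $\zeta$ so small that $F(\mu_2+\zeta)<c<F(\mu_1+\zeta)$, and a pivot

$$\mu^*=\mu_1+\zeta-t(\mu_1-\mu_0),\qquad t\in(0,1),$$

with $F(\mu^*)=c$ and $u(\mu_1-\mu_0)>0$. As in Step 1, this pivot is not myopic, so $u=U$.

By the intermediate value theorem, some $\nu^*=\mu_1+\zeta+t'(\mu_2-\mu_1)$ with $t'\in(0,1)$ also has score $c$. Then $\mu^*-\nu^*\in E_{k-1}$, and

$$U(\mu^*-\nu^*)=-t\,U(\mu_1-\mu_0)-t'\,U(\mu_2-\mu_1)<0 .$$

Choose $x$ with $\gamma(x)>0$. The gain from the switch $(\mu^*,u,\nu^*,x)$ to itself is $\gamma(x)U(\mu^*-\nu^*)<0$. This is a negative loop, which proves Eq. 13.

**Step 3: all discounts are below 1.** Suppose $\gamma(x)=1$. Then $r(x)=0$, so $U(x^n\omega)=U(\omega)$ for all $n$. Take a finite $\mu$ with $F(\mu)>\phi(\bar\mu)$. Let $\langle\omega\rangle$ be the law whose first letter is drawn from $\bar\mu$ and whose continuation is $\omega$.

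Since $U\le1$, we have $U(\langle x^n\top^\infty\rangle)\ge U(\mu)$. Eq. 13 gives $F(\langle x^n\top^\infty\rangle)\ge F(\mu)$. The laws $\langle x^n\top^\infty\rangle$ and $\langle x^n\bot^\infty\rangle$ have the same limit, so $F(\langle x^n\bot^\infty\rangle)>\phi(\bar\mu)$ for large $n$.

But $\langle x^n\bot^\infty\rangle$ and $\mu^-=\langle\bot^\infty\rangle$ have the same value of $U$. Eq. 13 now gives $\phi(\bar\mu)=F(\mu^-)\ge F(\langle x^n\bot^\infty\rangle)$, a contradiction.

Hence $\gamma(x)<1$ for all $x$, and $U$ extends to a continuous Markov return with values in $[0,1]$.

**Step 4: the representation.** Let $\mu,\nu$ be arbitrary laws that satisfy the premises of Eq. 13. Obtain $\mu_n$ from $\mu$ by replacing all letters after the first $n$ by $\bot$. Obtain $\nu_n$ from $\nu$ by replacing them by $\top$. Then $U(\mu_n)\le U(\mu)\le U(\nu)\le U(\nu_n)$, and $F(\mu_n)>\phi(\bar\mu_n)$ for large $n$. Passing to the limit shows that Eq. 13 holds for all laws.

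For $y\in[0,1]$, define $h(y)=\min\{F(\nu):U(\nu)\ge y\}$. This function is nondecreasing. It is left-continuous by compactness of $\mathcal P$. It is right-continuous because a minimizer can be mixed with a small amount of $\delta_\top$. Extend it by constants outside $[0,1]$.

By construction, $F(\mu)\ge\max\{h(U(\mu)),\phi(\bar\mu)\}$. If $F(\mu)>\phi(\bar\mu)$, then Eq. 13 gives $F(\mu)\le h(U(\mu))$. This proves Eq. 5. $\square$

## B REMAINING PROOFS

*Proof for Proposition 1.* The scores depend continuously on the policy. Suppose $a$ scores strictly below $a'$ in state $s$ under the limit policy. For some $\Delta>0$ and all large $k$, the log-ratio $\log(\pi_k(a\mid s)/\pi_k(a'\mid s))$ then drops by at least $\Delta/\tau_k$ in step $k$. Hence $\pi_k(a\mid s)\to0$. $\square$

*Proof for Theorem 2.* Let $\mu_{:n}$ be the law of the first $n$ letters, and put

$$\operatorname{dist}(\mu,\nu)=\sum_{n\ge1}2^{-n}\|\mu_{:n}-\nu_{:n}\|.$$

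This metric induces the topology of $\mathcal P$. It is jointly convex, and prepending the same letter to both laws halves it.

Choose $\eta>0$ such that $\operatorname{dist}(\mu,\nu)\le\eta$ implies $|F(\mu)-F(\nu)|\le\varepsilon/4$. Take $\tilde F$ as in Section A.1. Truncating streams and rounding prefix probabilities gives an efficient rounding map $\mu\mapsto[\mu]$ into a fixed finite set $\mathcal N$ of finitely supported rational laws, with $\operatorname{dist}([\mu],\mu)\le\eta$. Put $M=|\mathcal N|$ and $N=M|S|$, where $S$ is the state set.

Choose $y_0(s)\in\mathcal N$ arbitrarily. For $n=1,\dots,N$, compute

$$z_n(s,a)=\sum_{x,s'}P(x,s'\mid s,a)\;x\cdot y_{n-1}(s'),$$

$$a_n(s)\in\arg\max_a\tilde F(z_n(s,a)),\qquad y_n(s)=[z_n(s,a_n(s))].$$

Let $W_j=\{(s,y_n(s)):s\in S,\ j\le n\le N\}$. The sets $W_0\supseteq\dots\supseteq W_N$ are $N+1$ nonempty subsets of a set of size $N$. Hence $W_{j-1}=W_j$ for some $j\ge1$.

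For each $(s,y)\in W_j$, fix an index $n\ge j$ with $y_n(s)=y$. At this pair the policy plays $a_n(s)$. On arriving in $s'$, after any action, it sets its memory to $y_{n-1}(s')$. The new pair lies in $W_{j-1}=W_j$. In an initial state $s$, the memory is $y_N(s)$.

Let $\Delta$ be the largest distance, over $(s,y)\in W_j$, between $y$ and the true law of the stream from $(s,y)$. The true law after action $a$ is within $\Delta/2$ of $z_n(s,a)$. Thus $\Delta\le\Delta/2+\eta$, so $\Delta/2\le\eta$. Every true score is therefore within $\varepsilon/2$ of $\tilde F(z_n(s,a))$, and the action $a_n(s)$ satisfies Eq. 3. $\square$

*Proof for Corollary 1.* If Eq. 5 holds, then $F(\mu^-)\ge\phi(\bar\mu)$. So $F(\mu)>F(\mu^-)$ forces $F(\mu)=h(\mathbb E_\mu U)$. This identity holds on a dense set, and by continuity it holds everywhere. $\square$

In the next proofs we use that an easy score has no negative loop. This follows from Lemma 2, because an easy score always has a deterministic $0$-settled policy.

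*Proof for Corollary 2.* A score of the stated form is a Bellman score. Conversely, let $F$ be easy and nonconstant. Write $\mathbf Q=(Q_1,\dots,Q_m)$.

The set $\mathbf Q(\mathcal S_k)$ is the interior of a polytope, and these polytopes converge to $[0,1]^m$. So any two interior points of the cube have preimages in a common slice. In particular, pivots exist by Lemma 1.

A normal $u$ vanishes on every $d\in E_k$ with $\mathbf Q(d)=0$, since $F$ is constant along $d$. Hence $u=\sum_j\beta_jQ_j$, with $\sum_j\beta_j=u(e)=1$. Let $\omega^j$ be the stream that consists of the $j$-th unit vector followed by $\bot^\infty$. Then $\beta_j(1-\gamma_j)=u(\omega^j)\ge0$, so $\beta\ge0$.

In Eq. 11, we have $r(\bot)=0$ and $\gamma(\bot)=\sum_j\beta_j\gamma_j>0$. So no pivot is myopic, and by Lemma 3 all pivots share the same $\beta$. Eq. 11 with $x=\bot$ and $\omega=\omega^j$ gives $\beta_j\gamma_j=\beta_j\gamma(\bot)$. The critics with $\beta_j>0$ therefore share one discount.

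For interior points $q,q'$ of the cube, Lemma 1 shows that $f(q)<f(q')$ implies $\beta^\top q<\beta^\top q'$. Equivalently, $\beta^\top q\ge\beta^\top q'$ implies $f(q)\ge f(q')$. Shrinking both points towards the center extends this to the closed cube. Thus $f(q)=h(\beta^\top q)$ with $h(t)=f(t,\dots,t)$. $\square$

*Proof for Corollary 3.* Sufficiency is immediate from Corollary 2. For necessity, suppose $q_1+g(1-q_2)=h(\beta_1q_1+\beta_2q_2)$. Then $\beta_1>0$, and the left side is constant along the direction $(-\beta_2,\beta_1)$. So $g$ is affine with slope $-\beta_2/\beta_1$. If the slope is nonzero, both weights are positive, and hence $\gamma_r=\gamma_c$. $\square$

*Proof for Corollary 4.* For part 1, note that Eq. 5 has the following consequence. If $\bar\mu=\bar\nu$ and $F(\mu)>F(\nu)$, then $U(\mu-\nu)>0$. It therefore suffices to find two pairs of laws, all with the same first letter, that have the same difference and are ranked in opposite ways.

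Set all rewards and the first cost to zero. Among such streams there are three with normalized discounted costs $0$, $c=\gamma_c(1-\gamma_c)$ and $\gamma_c$. Let $A$ give cost $c$ with certainty. Let $A'$ give cost $\gamma_c$ with probability $(1-\gamma_c)/2$, and cost $0$ otherwise, so that its mean is $c/2$.

Fix $0<t<\min\{\alpha,1-\alpha\}$, and compare $tA+(1-t)\varrho$ with $tA'+(1-t)\varrho$.

- If $\varrho$ has cost $0$, CVaR equals the mean divided by $\alpha$. The mixture with $A'$ is strictly better.
- If $\varrho=A$, the mixture with $A$ has CVaR $c$. In the other mixture, the worst $\alpha$-fraction contains only the costs $c$ and $\gamma_c$, the latter with positive mass. The mixture with $A$ is strictly better.

Both pairs have difference $t(A-A')$, so the score is not a Bellman score.

For part 2, geometric weights give a Bellman score. Conversely, every point of every slice is a pivot with normal $\sum_tD_tx_t$. If the score is easy, Eq. 11 holds with $r(0)=0$ and $\gamma(0)=1-D_0$. Apply it, in a large enough slice, to the stream with a single 1 at time $t$. This gives $D_{t+1}=(1-D_0)D_t$ for all $t$. Since $\sum_tD_t=1$, we have $D_0>0$, and the weights are geometric with $\gamma=1-D_0$. $\square$
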